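# LOCAL EXPANSIONS OF CHOLESKY WEIGHTED CENTERS AND THE RANK OF MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholesky weighted centers with rational weights are known to be analytic centers of a larger block-diagonal semidefinite program. We ask how large an expanded problem must be if its blocks are to be small, and we answer the question locally. Let $R(n)=n^{\omega+o(1)}$ be the real tensor rank of $n\times n$ matrix multiplication. Fix $d\ge3$ and let $n\ge 3$. The least number of linear inequalities whose weighted logarithmic barrier, minimized over auxiliary variables, matches a Cholesky weighted barrier to order $d$ at a given point is $\Theta(R(n))$. If $2\times2$ semidefinite constraints are also allowed, the barrier can be reproduced exactly on a neighborhood of the point, and the least size is again $\Theta(R(n))$. In the opposite direction, the barrier of $N$ linear inequalities is matched to order $d$ by a semidefinite constraint of order $N^{1/2+o(1)}$.

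*2020 Mathematics Subject Classification.* 90C22; 90C51; 15A69.

*Key words and phrases.* Semidefinite programming; Weighted analytic centers; Extended formulations; Max-det problems; Exponent of matrix multiplication.

## 1. Introduction

The target-following methods of Mizuno [15] and of Jansen, Roos, Terlaky and Vial [14] rest on the weighted centers of linear programming. Chua [6, 7] carried these methods over to semidefinite programming (SDP) by means of *Cholesky weighted centers*. These are the centers defined by the barrier

$$F(S)=-\sum_{i=1}^n w_i\log (L_S)_{ii}^2,\qquad w_1\ge\dots\ge w_n>0, \tag{1.1}$$

where $L_S$ is the Cholesky factor of $S$. Unit weights give $-\log\det S$.

A main tool in [7] is an expansion. For rational weights, the weighted centers are ordinary analytic centers of a block-diagonal problem whose blocks are copies of the leading principal submatrices of $S$. This removes the weights but retains a block of order $n$. We ask about the opposite trade. *Can one keep weights and remove the large blocks, so that Cholesky weighted centers become weighted centers of a linear program? How many inequalities does that take?*

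The global picture is discouraging. The second-order cone has small polyhedral approximations [3], but Fawzi showed that the positive semidefinite cone has none [11], and that for $n\ge3$ it has no second-order cone representation [10]. On the positive side, Helton and Nie [13] obtained semidefinite representations from positive curvature. Scheiderer [18] obtained second-order cone representations of compact convex semialgebraic sets with Nash-smooth, positively curved boundary. These existence theorems do not determine the size of a representation.

We determine the size for the barrier (1.1) near any given point. For $n\ge3$ and arbitrary weights we prove the following, where $C$ is an absolute constant.

- To match $F$ to order $d\ge3$ by a weighted linear barrier with auxiliary variables, $CdR(n)$ inequalities suffice and $R(\lfloor n/3\rfloor)$ are necessary.
- To reproduce $F$ exactly on a neighborhood, using scalar logarithms and $2\times2$ constraints, size $CR(n)$ suffices and size $R(\lfloor n/3\rfloor)/3$ is necessary.

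In particular, for fixed $d$, size $n^{2+o(1)}$ is attainable in either sense if and only if $\omega=2$. The bound $\omega\le9/4$ announced in [16] gives size $n^{9/4+o(1)}$. We have not found these questions in the literature.

Both lower bounds come from third derivatives. Their algebraic ingredient, that the cubic form $\operatorname{tr}H^3$ encodes matrix multiplication, is due to Chiantini, Hauenstein, Ikenmeyer, Landsberg and Ottaviani [5]. Our main task is to show that the higher derivatives, and even exact agreement, cost no more.

### 1.1. Organization of material

Section 2 defines expansions, relates them to weighted centers, and computes third derivatives. It also shows that auxiliary variables are indispensable.

Section 3 contains the construction. Its main theorem compares any two block structures: up to a number of copies depending only on $d$, one imitates the other exactly when the same is true of their matrix multiplication tensors.

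Section 4 treats exact representations. They are weighted max-det problems, a class studied in [20] and discussed at the end of [7].

### 1.2. Notations and conventions

A *shape* is a list $\mathbf k=(k_1,\dots,k_r)$ of positive integers, and its *order* is $\sum k_i$. We write $\mathbb M^{\mathbf k}$ for the real block-diagonal matrices with these block orders, and $\mathbb S^{\mathbf k}$ for the symmetric ones. The shape $c\cdot\mathbf k$ is $\mathbf k$ repeated $c$ times, and $\mathbf 1_N$ consists of $N$ ones. We use the inner product $A\bullet B=\operatorname{tr}A^TB$ and its norm.

As in [7], $[S]_l$ is the leading principal submatrix of order $l$, $i\vee j=\max\{i,j\}$, and $\langle\!\langle M\rangle\!\rangle$ is the lower triangular part of $M$ with its diagonal halved. The diagonal part of $M$ is $\operatorname{Dg}M$, and $W=\operatorname{Diag}(w_1,\dots,w_n)$.

For trilinear forms, $\sigma\le\tau$ means that $\sigma$ arises from $\tau$ by a linear substitution in each argument. Let $\tau_{\mathbf k}(U,V,Z)=\operatorname{tr}UVZ$ on $\mathbb M^{\mathbf k}$. Then $\tau_{\mathbf n}\le\tau_{\mathbf k}$ says that a product in $\mathbb M^{\mathbf n}$ can be computed with linear maps and one product in $\mathbb M^{\mathbf k}$. The *rank* of $\sigma$ is the least $N$ with $\sigma\le\tau_{\mathbf 1_N}$, and $R(n)$ is the rank of $\tau_{(n)}$. One has $R(n)=n^{\omega+o(1)}$, where the exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [4, Chapter 15].

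## 2. Expanded Problems

A *weighted barrier of shape* $\mathbf n$ is a function (1.1) on the positive definite matrices in $\mathbb S^{\mathbf n}$, with positive weights that are nonincreasing within each block. Sorting the indices by weight, while preserving their order within each block, only permutes the diagonal of $L_S$. Hence every such function is a restriction of one of Chua's barriers. The shape $\mathbf 1_N$ gives the weighted barriers of linear programming.

For lower triangular $L\in\mathbb M^{\mathbf n}$ with positive diagonal, $F(LSL^T)=F(S)+F(LL^T)$. We may therefore move any base point to $I$. On a single block,

$$F(S)=-\sum_{l=1}^n(w_l-w_{l+1})\log\det[S]_l,\qquad w_{n+1}=0.$$

Expanding each term, we obtain for every shape

$$F(I+H)=-\sum_iw_iH_{ii}+\frac12\sum_{i,j}w_{i\vee j}H_{ij}^2-\frac13\sum_{i,j,l}w_{i\vee j\vee l}H_{ij}H_{jl}H_{li}+O(\|H\|^4). \tag{2.1}$$

Thus $F$ has positive definite Hessian everywhere, and $-\nabla F(S)=L_S^{-T}WL_S^{-1}$.

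Consider the problem of maximizing $b^Ty$ subject to $S(y)=A_0-\sum_{k=1}^m y_kA_k\succeq0$, where $A_1,\dots,A_m$ are linearly independent. Its weighted center for the target $\mu W$ consists of the maximizer $y$ of $b^Ty-\mu F(S(y))$ and the primal matrix $X=-\mu\nabla F(S(y))$. These satisfy Chua's equation $L_S^TXL_S=\mu W$.

### 2.1. Expansions and their centers

**Definition.** Let $f$ be analytic near $x_0$. An *expansion of $f$ at $x_0$ of shape $\mathbf k$ with contact $d$* consists of a weighted barrier $\widetilde F$ of shape $\mathbf k$ and an affine map $(x,z)\mapsto\mathcal E(x,z)\in\mathbb S^{\mathbf k}$. We require that $\widetilde F(\mathcal E(x_0,\cdot))$ have a unique minimizer, and that

$$G(x):=\min_z\widetilde F(\mathcal E(x,z))=f(x)+\text{const}+O(\|x-x_0\|^{d+1}).$$

The expansion is *linear* if $\mathbf k=\mathbf 1_N$.

Uniqueness forces $\mathcal E$ to be injective in $z$. By the implicit function theorem, the minimizer $z(x)$ and the value $G(x)$ then exist and are analytic near $x_0$. Constant blocks can always be appended to an expansion.

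An expansion of $F$ does not involve the problem data. It serves every SDP problem whose center is near the base point.

**Lemma 1.** *Let $S_0$ be the slack at the weighted center for given $(\mu,A_0,\dots,A_m,b)$, and take an expansion of $F$ at $S_0$ with contact $d\ge2$. Perturb $\mu$ and the data by $\delta$. Then the expanded problem*

$$\max\{b^Ty:\ \mathcal E(S(y),z)\succeq0\}$$

*has a weighted center $(\tilde y,\tilde z,\widetilde X)$ for the barrier $\mu\widetilde F$ when $\delta$ is small. It satisfies $\tilde y=y+O(\|\delta\|^d)$ and $\mathcal E_S^*\widetilde X=X+O(\|\delta\|^d)$, where $\mathcal E_S$ is the derivative of $\mathcal E$ in $S$.*

*Proof.* The vector $y$ solves $b_k+\mu A_k\bullet\nabla F(S(y))=0$ for $1\le k\le m$. By convexity, a solution $\tilde y$ of the same system with $G$ in place of $F$ gives the expanded center, and $\mathcal E_S^*\widetilde X=-\mu\nabla G$. At $\delta=0$ the two systems share a solution and a nonsingular Jacobian. Both solutions therefore move by $O(\|\delta\|)$, and in that range $\nabla G-\nabla F=O(\|\delta\|^d)$. □

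Without the variables $z$, no number of linear inequalities gives high contact.

**Lemma 2.** *For $n\ge2$, the barrier (1.1) has no linear expansion with contact $6$ in which $z$ is absent.*

*Proof.* Suppose that $G(I+H)=\text{const}-\sum_i\nu_i\log(1+\ell_i(H))$, with $\nu_i>0$ and $\ell_i$ linear. Let $P$ be a rank-one orthogonal projection supported on the leading $2\times2$ block. Then

$$F(I+tP)=-(w_1-w_2)\log(1+tP_{11})-w_2\log(1+t).$$

Put $\chi(t)=t^2(t-1)^2(t-P_{11})^2$. Comparing Taylor coefficients up to order six gives $\sum_i\nu_i\chi(\ell_i(P))=0$. So $\ell_i(P)\in\{0,1,P_{11}\}$ for all $i$ and $P$.

These projections form a circle that spans $\mathbb S^2$. By analyticity, each $\ell_i$ restricts on $\mathbb S^2$ to $0$, $\operatorname{tr}H$ or $H_{11}$. Hence $G$ does not depend on $H_{12}$, contrary to (2.1). □

### 2.2. Third derivatives

For a shape $\mathbf n$, let $\mathbf n'$ have the entries $n_i'=\max\{1,\lfloor n_i/3\rfloor\}$. Since $n_i\le5n_i'$, block multiplication gives

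$$\tau_{\mathbf n}\le\tau_{125\cdot\mathbf n'}. \tag{2.2}$$

**Lemma 3.** *If $F$ is a weighted barrier of shape $\mathbf n$, then $\tau_{\mathbf n'}\le D^3F(S)\le\tau_{12\cdot\mathbf n}$ at every $S\succ0$.*

*Proof.* Take $S=I$. It suffices to treat one block. By (2.1),

$$D^3F(I)[H_1,H_2,H_3]=-2\sum_{i,j,l}w_{i\vee j\vee l}(H_1)_{ij}(H_2)_{jl}(H_3)_{li}.$$

If $n\le2$, the first inequality follows by using only the entry $(1,1)$. Otherwise take three consecutive index sets $J_1,J_2,J_3$ of size $n'$. Let $H_1,H_2,H_3$ carry blocks $U,V,Z$ in the positions $J_1\times J_2$, $J_2\times J_3$, $J_3\times J_1$, respectively, together with their transposes. The form becomes $-2\sum w_lU_{ij}V_{jl}Z_{li}$, which is $\tau_{(n')}$ after scaling the rows of $Z$.

For the second inequality, let $H_-$ be the strictly lower triangular part of $H$ and let $H_0=\operatorname{Dg}H$. Grouping terms by how often the largest index occurs gives

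$$\sum_{i,j,l}w_{i\vee j\vee l}H_{ij}H_{jl}H_{li}=3\operatorname{tr}(WH_-HH_-^T)+\operatorname{tr}\big(WH_0(3H_-+H_0)H\big).$$

Polarization yields twelve traces of triple products. In each, cyclic shifts and transposition put the three arguments in order. □

**Lemma 4.** *In an expansion of $f$ with contact at least $3$, one has $D^3f(x_0)\le D^3\widetilde F(\mathcal E(x_0,z(x_0)))$.*

*Proof.* Let $z_1$ be the linearization of $z(\cdot)$ at $x_0$. Since $z(x)$ is a critical point,

$$\widetilde F(\mathcal E(x,z_1(x)))-G(x)=O(\|z_1(x)-z(x)\|^2)=O(\|x-x_0\|^4).$$

The map $x\mapsto\mathcal E(x,z_1(x))$ is affine, so the claim follows. □

## 3. Construction of Expansions

We first expand traces of univariate polynomials. We then write $F$ as a partial minimum of a sum of such traces.

### 3.1. Traces of polynomials

The higher even derivatives of a sum of negative logarithms are nonnegative. A single auxiliary variable removes this restriction.

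**Lemma 5.** *Let $\psi$ be a polynomial with $\psi''(0)>0$, and let $d\ge3$. The function $H\mapsto\operatorname{tr}\psi(H)$ on $\mathbb S^{\mathbf k}$ has an expansion at $0$ of shape $3d\cdot\mathbf k$ with contact $d$.*

*Proof.* For $\alpha\neq0$ and $\gamma>|\beta|$, consider the function

$$g(t)=\min_v\big\{-\log(v-\alpha t-\beta)-\log(v+\alpha t+\beta)-\gamma\log(1-v/\gamma)\big\}. \tag{3.1}$$

Let $\mathcal C\subset\mathbb R^d$ be the convex cone generated by the vectors $(g'(0),\dots,g^{(d)}(0))$. We claim that $\mathcal C$ contains every vector whose second coordinate is positive.

Apply the implicit function theorem with parameter $1/\gamma$. As $\gamma\to\infty$, it shows that $g^{(j)}(0)\to\alpha^jg_\infty^{(j)}(\beta)$, where

$$g_\infty(t)=\min_{v>|t|}\{v-\log(v^2-t^2)\},\qquad g_\infty'(t)=\frac{t}{1+\sqrt{1+t^2}}.$$

For each $j\ge3$, the function $g_\infty^{(j)}$ takes both signs. Otherwise $g_\infty^{(j-1)}$ would be monotone. It is not identically zero, so it would stay away from zero on a half-line, and $g'_\infty$ would be unbounded.

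Now let $\lambda\in\mathbb R^d$ have nonnegative inner product with every element of $\mathcal C$. Then

$$\sum_{j=1}^d\lambda_j\alpha^jg_\infty^{(j)}(\beta)\ge0\qquad\text{for all }\alpha,\beta.$$

Letting $\alpha\to+\infty$ shows that the largest index $j$ with $\lambda_j\ne0$ is at most two. Taking $\beta=1$ and letting $\alpha\to0$ from both sides gives $\lambda_1=0$, and then $\lambda_2\ge0$. By the bipolar theorem, the closure of $\mathcal C$ contains all vectors with nonnegative second coordinate. A convex set contains the interior of its closure, which proves the claim.

By Carathéodory's theorem, a positive combination of at most $d$ functions (3.1) equals $\psi(t)+\text{const}+O(t^{d+1})$.

Finally, replace $t$ and $v$ in (3.1) by matrices $H,V\in\mathbb S^{\mathbf k}$, additive constants by multiples of $I$, and $\log$ by $\log\det$. Let $v(t)$ be the scalar minimizer. For small $H$, the matrix $V=v(H)$ satisfies the stationarity equation, as one sees by diagonalizing $H$. It is therefore the unique minimizer, and the minimum is $\operatorname{tr}g(H)$. Adding these problems, each with its own $V$, uses at most $3d$ copies of $\mathbf k$. □

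### 3.2. Systems of squares

Let $E$ be a Euclidean space, and let $\mathcal U:E\times\mathbb S^{\mathbf k}\to\mathbb S^{\mathbf k}$ be linear. For small $h$, the equation

$$Y=\mathcal U(h,Y)^2 \tag{3.2}$$

has a unique small solution $Y(h)$. It is analytic and $O(\|h\|^2)$.

A *presentation of $f$ of shape $\mathbf k$* consists of such a map $\mathcal U$ and a function $\phi$, convex and analytic near the origin, with $f(h)=\phi(h,Y(h))$. We also require a matrix $P$ and a linear map $\mathcal R$ such that

$$\nabla_Y\phi(h,Y(h))=P+\mathcal R(h,Y(h)),\qquad P\bullet\mathcal U(h,0)^2>0\quad(h\ne0). \tag{3.3}$$

If $\phi$ is linear, (3.3) says only that $f$ has positive definite Hessian at $0$.

The next lemma turns the nonconvex constraint (3.2) into locally convex terms, with no error. It uses an exact augmented Lagrangian in the manner of Di Pillo and Grippo [8]. The multiplier costs only a constant factor, for the same reason as in the theorem of Baur and Strassen [1].

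**Lemma 6.** *Let $f$ have a presentation of shape $\mathbf k$, and write $z=(Y,V_+,V_-)\in\mathbb S^{3\cdot\mathbf k}$. There is a function*

$$\Psi(h,z)=\phi(h,Y)+\sum_{j=1}^{20}\operatorname{tr}\psi_j(\ell_j(h,z)) \tag{3.4}$$

*with the following properties.*

1. *Each $\ell_j$ is linear with values in $\mathbb S^{\mathbf k}$. Each $\psi_j$ has the form $\delta t^2+at$, $\delta t^2+at^3$ or $\delta t^2+|a|t^4$, with $\delta>0$.*
2. *The Hessian of $\Psi$ at the origin is positive definite.*
3. *For small $h$, the function $\Psi(h,\cdot)$ has a critical point $z(h)=O(\|h\|^2)$, with value $f(h)$.*

*If $\phi$ is linear, it can be absorbed into the sum.*

*Proof.* Let $\mathcal U_Y$ be the map $Y\mapsto\mathcal U(0,Y)$. Define the following linear functions of $(h,z)$:

$$U=\mathcal U(h,Y),\qquad Z=\mathcal R(h,Y)+\mathcal U_Y^*\Big(UP+PU+\tfrac12(V_+-V_-)\Big),$$

$$\widehat U=(U,\ U+Z,\ U-Z)\in\mathbb S^{3\cdot\mathbf k}.$$

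For $M>0$, put

$$\Psi=\phi+(P+Z)\bullet(U^2-Y)+\frac M2\|\widehat U^2-z\|^2 .$$

Let $z(h)$ be the small solution of $z=\widehat U^2$. Its first component is $Y(h)$, so $\Psi(h,z(h))=f(h)$. At this point the penalty has zero gradient. Differentiating the factor $P+Z$ also contributes nothing, because $U^2=Y$. What remains of the gradient is its $Y$-component,

$$\nabla_Y\phi-P-Z+\mathcal U_Y^*(UP+PU+UZ+ZU).$$

This vanishes by (3.3), since $\frac12(V_+-V_-)=UZ+ZU$ at $z(h)$. Property 3 follows.

The homogeneous parts of $\Psi-\phi$ of degrees one to four are

$$-P\bullet Y,\qquad q:=P\bullet U^2-Z\bullet Y+\frac M2\|z\|^2,\qquad Z\bullet U^2-Mz\bullet\widehat U^2,\qquad\frac M2\operatorname{tr}\widehat U^4 .$$

By (3.3), $q$ is positive definite on the subspace $z=0$. Hence it is positive definite for large $M$. Fix such an $M$. As $\phi$ is convex, property 2 holds.

The linear part, together with $\phi$ if that is linear, is the trace of one linear matrix function. The cubic part is a combination of four terms $A\bullet B^2$ of shape $\mathbf k$, and

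$$6A\bullet B^2=\operatorname{tr}(A+B)^3+\operatorname{tr}(A-B)^3-2\operatorname{tr}A^3.$$

This gives twelve traces of cubes. The quartic part gives three traces of fourth powers, with positive coefficients. We have now defined $\ell_1,\dots,\ell_{16}$.

Choose $\delta>0$ so that $q-\delta\sum_{j\le16}\|\ell_j\|^2$ is still positive definite. By (3.3), the map $\mathcal U(\cdot,0)$ is injective, so $(h,z)$ ranges over a space of dimension at most $4\dim\mathbb S^{\mathbf k}$. The remaining form can therefore be written as $\delta\sum_{j=17}^{20}\|\ell_j\|^2$. □

### 3.3. Presenting the Cholesky factorization

**Lemma 7.** *Let $F$ be a weighted barrier of shape $\mathbf n$, let $d\ge3$, and suppose that $\tau_{\mathbf n}\le\tau_{\mathbf k}$.*

(a) *The function $F(I+H)$ has a presentation of shape $250\cdot\mathbf k$ with $\phi=-2\sum_iw_i\log(1+\Delta_{ii})$, where $\Delta$ is linear in $(H,Y)$.*

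(b) *Some function equal to $F(I+H)+O(\|H\|^{d+1})$ has a presentation of shape $125d\cdot\mathbf k$ with $\phi$ linear.*

*Proof.* We first find linear maps $\mathcal P$ and $\mathcal Q$, with $\mathcal P$ taking values in $\mathbb S^{125\cdot\mathbf k}$, such that

$$UV=\mathcal Q\big(\mathcal P(U,V)^2\big)\qquad(U,V\in\mathbb M^{\mathbf n}). \tag{3.5}$$

By hypothesis, it suffices to do this for one block of $\mathbb M^{\mathbf k}$, of order $k$ say. If $k\ge3$, use (2.2) to split the product into 125 products of order $\lfloor k/3\rfloor$. Each of these is the upper right block of

$$\begin{pmatrix}0&U&0\\U^T&0&V\\0&V^T&0\end{pmatrix}^2 .$$

If $k\le2$, use at most eight scalar products and the identity $4uv=(u+v)^2-(u-v)^2$. In both cases, pad with zeros.

For variables $Y_1,Y_2,\ldots\in\mathbb S^{125\cdot\mathbf k}$, define

$$\Lambda=\langle\!\langle H-\mathcal Q(Y_1)\rangle\!\rangle,\qquad\Delta=\operatorname{Dg}\Lambda,$$

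and impose $Y_1=\mathcal P(\Lambda,\Lambda^T)^2$. At a solution, $\Lambda+\Lambda^T+\Lambda\Lambda^T=H$. So at a small solution, $I+\Lambda=L_{I+H}$.

(a) Put $\Theta=-\Delta-\operatorname{Dg}\mathcal Q(Y_2)$, and impose $Y_2=\mathcal P(\Delta,\Theta)^2$. At the solution, $I+\Theta=(I+\Delta)^{-1}$. There the stated function $\phi$ equals $F(I+H)$, and

$$\nabla_Y\phi=-2\sum_iw_i(1+\Theta_{ii})\nabla_Y\Delta_{ii}.$$

The right side is affine in $(H,Y)$. Its constant term $P$ satisfies $P\bullet Y=W\bullet\mathcal Q(Y_1)$, and therefore

$$P\bullet\mathcal U(H,0)^2=\big\|W^{1/2}\langle\!\langle H\rangle\!\rangle\big\|^2\ge\tfrac14\big(\min_iw_i\big)\|H\|^2. \tag{3.6}$$

(b) Put $\Delta_1=\Delta$. For $2\le j\le d$, put $\Delta_j=\operatorname{Dg}\mathcal Q(Y_j)$ and impose $Y_j=\mathcal P(\Delta,\Delta_{j-1})^2$. Then $\Delta_j=\Delta^j$ at the solution. The linear function

$$\phi=2\sum_{j=1}^d\frac{(-1)^j}{j}\,W\bullet\Delta_j$$

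takes the value $F(I+H)+O(\|H\|^{d+1})$ there. Condition (3.3) follows from (2.1). □

### 3.4. The size of an expansion

We can now compare arbitrary shapes. From here on, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $F$ be a weighted barrier of shape $\mathbf n$, let $S_0\succ0$, and let $d\ge3$.*

(a) *If $\tau_{\mathbf n}\le\tau_{\mathbf k}$, then $F$ has an expansion at $S_0$ of shape $Cd^2\cdot\mathbf k$ with contact $d$. When $\mathbf k=\mathbf 1_N$, the shape $Cd\cdot\mathbf k$ suffices.*

(b) *If $F$ has an expansion at $S_0$ of shape $\mathbf k$ with contact $3$, then $\tau_{\mathbf n}\le\tau_{C\cdot\mathbf k}$.*

*Proof.* (a) Take $S_0=I$. Apply Lemma 6 to the presentation in Lemma 7(b), absorbing $\phi$. Then replace each of the twenty traces by its expansion from Lemma 5, with separate auxiliary variables.

The result is a weighted barrier of shape $7500d^2\cdot\mathbf k$, composed with an affine map. Minimizing it over the new auxiliary variables gives a convex function

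$$\widetilde\Psi(H,z)=\Psi(H,z)+\text{const}+O(\|(H,z)\|^{d+1}).$$

At the origin, both $\Psi$ and $\widetilde\Psi$ have zero $z$-gradient and positive definite Hessian. For small $H$, each therefore has a unique critical point in $z$ near $0$. This point is a strict local minimizer of norm $O(\|H\|)$. For $\Psi$ it is $z(H)$. For $\widetilde\Psi$ it is the unique global minimizer, by convexity.

Evaluating each function at the other's minimizer shows that the two minimum values differ by $\text{const}+O(\|H\|^{d+1})$. This is the required expansion.

If $\mathbf k=\mathbf 1_N$, use Lemma 7(a) instead and leave $\phi$ as it is, since it is already a linear barrier. Its number of terms is at most $\dim\mathbb M^{\mathbf n}\le N$. The total is at most $(15000d+1)N$ inequalities.

(b) Lemmas 3 and 4 give $\tau_{\mathbf n'}\le D^3F\le D^3\widetilde F\le\tau_{12\cdot\mathbf k}$. By (2.2), $\tau_{\mathbf n}\le\tau_{1500\cdot\mathbf k}$. □

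**Corollary 1.** *Let $n,d\ge3$. For every barrier (1.1) and every base point, the least number $N$ of inequalities in a linear expansion with contact $d$ satisfies*

$$\frac{R(n)}{125}\le R(\lfloor n/3\rfloor)\le N\le Cd\,R(n).$$

*Proof.* The upper bound is Theorem 1(a). The third derivative of a barrier of shape $\mathbf 1_N$ has rank at most $N$, so Lemmas 3 and 4 and (2.2) give the lower bounds. □

The theorem also allows a linear program to be contracted.

**Corollary 2.** *Let $d\ge3$. At every base point, a weighted barrier of shape $\mathbf 1_N$ has an expansion with contact $d$ of order at most $Cd^2\sqrt N\,e^{C\sqrt{\log N}}$. Every such expansion has order at least $\sqrt N$.*

*Proof.* We use the classical packing of scalar products into a matrix product [17, 19]. By Behrend's theorem [2], there is a set $A\subseteq\{1,\dots,r\}$ with no three-term arithmetic progression and with $|A|\ge re^{-O(\sqrt{\log r})}$.

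For $1\le x\le r$ and $a\in A$, put $U_{x,x+a}=u_{xa}$ and $V_{x+a,x+2a}=v_{xa}$. Let all other entries be zero. Then $(UV)_{x,x+2a}=u_{xa}v_{xa}$, so $\tau_{\mathbf 1_{r|A|}}\le\tau_{(3r)}$. Choose $r$ with $r|A|\ge N$ and apply Theorem 1(a).

For the lower bound, the Hessian of the given barrier has rank $N$. Hence the affine map in the proof of Lemma 4 is injective, and $\dim\mathbb S^{\mathbf k}\ge N$. □

## 4. Exact Representation by Max-Det Problems

We now admit $2\times2$ constraints that carry no barrier term. A *max-det representation of $F$* on a nonempty open set $\Omega$ is an identity

$$F(S)=\min_z\Big\{c(S,z)-\sum_{i=1}^p\nu_i\log s_i(S,z):\ B_j(S,z)\succeq0\ \ (1\le j\le q)\Big\}\qquad(S\in\Omega). \tag{4.1}$$

Here $\nu_i>0$, the functions $c$, $s_i$ and $B_j$ are affine, and each $B_j$ takes values in $\mathbb S^2$. The *size* of the representation is $p+q$.

The right side of (4.1), read as an infimum, is convex in $S$ on the whole space. Substituting it for $F$ therefore reproduces exactly every weighted center whose slack lies in $\Omega$. Following [7], let $\rho=\sum_iw_i/(nw_n)$.

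**Theorem 2.** *Let $n\ge3$, let $F$ be the barrier (1.1), and let $S_0\succ0$.*

(a) *$F$ has a max-det representation of size at most $CR(n)$ on some neighborhood of $S_0$.*

(b) *For each $\varepsilon>0$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that $F$ has a max-det representation of size at most $c_\varepsilon n^{\omega+\varepsilon}$ on the ellipsoid*

$$\big\|L_{S_0}^{-1}(S-S_0)L_{S_0}^{-T}\big\|<(n\rho)^{-c_\varepsilon}.$$

(c) *Every max-det representation of $F$, on any nonempty open set, has $p+3q\ge R(\lfloor n/3\rfloor)$.*

*Proof.* (a) Take $S_0=I$, and suppose that $\tau_{(n)}\le\tau_{\mathbf 1_N}$. By Lemmas 6 and 7(a), $\Psi$ is a sum of $n$ logarithms and $5000N$ scalar polynomials of linear forms.

For $a\ne0$, the polynomial $\delta t^2+at^3$ differs by an affine function from

$$\frac{\delta^3}{27a^2}\,x^3,\qquad x=1+\frac{3at}{\delta}.$$

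We restrict this term to $x\ge0$. The function $\Psi$ is then convex on its whole domain, and that domain has the origin in its interior.

Consider the standard constraints

$$\begin{pmatrix}1&x\\x&v\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x&v\\v&v'\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&v\\v&v''\end{pmatrix}\succeq0 .$$

Under the first, the minimum of $v$ is $x^2$. The first two force $x\ge0$, and the minimum of $v'$ is $x^3$. Under the first and third, the minimum of $v''$ is $x^4$. So each scalar polynomial needs at most three constraints.

For small $H$, the critical point $z(H)$ lies in the interior of the domain. It is therefore a global minimizer, with value $F(I+H)$. This gives a representation of size at most $15000N+n$. Now take $N=R(n)$.

(b) Scale the weights so that $w_n=1$, and hence $w_1\le n\rho$. Choose $n_0\ge 2$ with $R(n_0)\le n_0^{\omega+\varepsilon}$. Take the $\lceil\log_{n_0}n\rceil$-th tensor power of one optimal algorithm of order $n_0$. It has $N\le R(n_0)n^{\omega+\varepsilon}$ products, and its linear maps have operator norms bounded by a fixed power of $n$.

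Call a quantity *moderate* if it is at most a power of $n\rho$ whose exponent depends only on $\varepsilon$. The maps $\mathcal P,\mathcal Q$ in (3.5) have moderate norms, and hence so do $\mathcal U$, $P$, $\mathcal R$, $Z$ and $\widehat U$.

By (3.6), a moderate $M$ makes the quadratic part of $\Psi-\phi$ at least $\frac18\|(H,z)\|^2$. The maps $\ell_1,\dots,\ell_{16}$, their coefficients, and $1/\delta$ can then be taken moderate. So the domain in (a) contains a ball about the origin whose inverse radius is moderate.

If $\|H\|$ is below the inverse of a suitable moderate quantity, the map $z\mapsto\widehat U(H,z)^2$ is a contraction of the ball $\|z\|\le\|H\|$. Its fixed point lies in the interior of the domain. The identities in Lemmas 6 and 7(a) hold at that point, since they use only the fixed-point equation and $1+\Delta_{ii}>0$. This proves (b).

(c) We combine the slack factorization of Gouveia, Parrilo and Thomas [12] with the fact, familiar from information geometry [9], that the asymmetry of a divergence determines a cubic form. For smooth $f$, put

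$$\mathcal D_f(x,x')=f(x)-f(x')-Df(x')[x-x'].$$

Taylor's formula gives

$$\mathcal D_f(x'+h,x')-\mathcal D_f(x',x'+h)=-\tfrac16D^3f(x')[h,h,h]+O(\|h\|^4). \tag{4.2}$$

We may assume that $\Omega$ is a ball. Write $x=(S,z)$, let $\Phi(x)$ be the objective in (4.1), and let $\mathcal K$ be the set where all $s_i>0$ and all $B_j\succeq0$.

Restrict $x$ to the affine hull of $\mathcal K$, and choose $\bar x$ in its relative interior. On this affine hull, the kernel of $B_j(x)$ contains that of $B_j(\bar x)$. We can thus compress each $B_j$ to the range of $B_j(\bar x)$. The blocks now have order at most two, and Slater's condition holds.

Let $S'\in\Omega$, and let $x'$ attain the minimum for $S'$. The value function is convex and agrees with $F$ near $S'$. So $x'$ minimizes $\Phi(x)-\nabla F(S')\bullet S$ over $\mathcal K$. Hence there are multipliers $X_j\succeq0$ with $X_j\bullet B_j(x')=0$ and

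$$D\Phi(x')[x-x']=\nabla F(S')\bullet(S-S')+\sum_jX_j\bullet B_j(x)\qquad\text{for all }x.$$

These conditions are also sufficient for a feasible $x'$ to be optimal. They are semialgebraic, because $\nabla F$ and $\nabla\Phi$ are rational.

Make a semialgebraic selection $x(S')$, $X_j(S')$. On a smaller ball it is analytic, and each $B_j(x(S'))$ has constant rank. For $S,S'$ in that ball,

$$\mathcal D_F(S,S')=\sum_{i=1}^p\nu_i\,\mathcal D_{-\log}\big(s_i(x(S)),s_i(x(S'))\big)+\sum_{j=1}^qX_j(S')\bullet B_j(x(S)). \tag{4.3}$$

Put $S=S'+H$, subtract from (4.3) the same identity with $S$ and $S'$ exchanged, and compare the terms of degree three in $H$. By (4.2), the left side gives $-\frac16D^3F(S')[H,H,H]$, and each logarithm gives the cube of a linear form.

If $B_j$ is zero or nonsingular on the ball, its term in (4.3) vanishes identically. Otherwise $B_j$ has order two and rank one. By complementarity, its term is then locally

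$$a(S)\,b(S')\sin^2\big(\theta(S)-\theta(S')\big),$$

where $a=\operatorname{tr}B_j$, $b=\operatorname{tr}X_j$, and $\theta$ is the angle of the range of $B_j$. Its contribution of degree three is

$$\big(b\,Da[H]-a\,Db[H]\big)\,D\theta[H]^2,$$

whose polarization has rank at most three.

Thus $D^3F(S')$ has rank at most $p+3q$, and Lemma 3 completes the proof. □

## 5. Conclusion

Near any point, Cholesky weighted centers can be imitated to any finite order by weighted centers of linear programs. They can be reproduced exactly by max-det problems with $2\times2$ constraints. The size required is the rank of matrix multiplication, up to a factor $O(d)$ in the first case and a constant factor in the second. This holds for all weights, and so in particular for the ordinary central path.

The construction applies beyond barriers. Suppose that a polynomial has positive definite Hessian at the origin and is computed with $N$ nonscalar multiplications. Subtract the constant terms from the factors, and write each product as a difference of two squares. Up to an additive constant, this is a presentation of shape $\mathbf 1_{2N}$ with linear $\phi$. The proofs above then give a linear expansion with $O(dN)$ inequalities, and an exact local representation with $O(N)$ constraints of order two and no logarithms.

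Our results are local, and they do not give a faster SDP algorithm. We have not bounded the weight ratio of the linear expansions, which would govern the cost of following their weighted paths. Nor do we know whether Theorem 2(b) holds on an ellipsoid of constant radius, which is the scale of one short step.
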